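# A SHORT PROOF OF THE BARYCENTER THEOREM FOR THE QUADRATIC ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite relaxations of Zhao, Karisch, Rendl and Wolkowicz for the quadratic assignment problem rest on a theorem about the barycenter of the lifted permutation matrices. It gives the entries, rank, eigenvalues, range and null space of this matrix. We give a short, self-contained proof of the whole theorem for every order $n\ge 2$.

The barycenter is the second moment matrix of a random lifted permutation, so it splits into a mean term and a covariance term. These are multiples of orthogonal projectors with orthogonal ranges, and so the splitting is already the spectral decomposition. The proof needs no counting of permutations, no Schur complement, and no prior knowledge of the rank of the assignment constraints or the dimension of the Birkhoff polytope.

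**Keywords:** Quadratic assignment problem, semidefinite relaxation, barycenter, minimal face.

**Contents**

1. INTRODUCTION
2. GEOMETRY of the BARYCENTER
3. A COMPARISON with EARLIER PROOFS

Appendix A. Notation

## 1 INTRODUCTION

The standard semidefinite programming (SDP) relaxation of the quadratic assignment problem (QAP) has no positive definite feasible point. Zhao, Karisch, Rendl and Wolkowicz [12] restored strict feasibility by passing to a face of the semidefinite cone. They found that face through their barycenter theorem [12, Theorem 3.1]. This note simplifies its proof.

### 1.1 The Quadratic Assignment Problem

Let $\Pi$ be the set of $n\times n$ permutation matrices. Given real $n\times n$ data $A,B,C$, the problem is

$$(QAP)\qquad \min_{X\in\Pi}\ \operatorname{trace}\,(AXBX^T-2CX^T).$$

The objective is a linear function of the lifted matrix

$$Y_X:=y_Xy_X^T,\qquad y_X:=\begin{pmatrix}1\\ \operatorname{vec}(X)\end{pmatrix}.$$

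An SDP relaxation minimizes this function over a convex set of positive semidefinite matrices containing every $Y_X$. The reduced relaxations of [12] are the starting point of later algorithms, see e.g. [9, 3] and the survey [2].

Two later approaches recover parts of the barycenter theorem. Tunçel [10] showed, for a wide class of problems, that knowledge of the affine hull of the feasible set yields Slater points. This idea is developed by Hu and Yang [8] and by Hu and Xu [7]. Graham et al. [3] derive the face for QAP from an exposing vector, and refer to [12] for strict feasibility. Neither approach determines the entries or the nonzero eigenvalues of the barycenter.

### 1.2 Random Permutation Matrices

The covariance of a uniformly random permutation matrix is classical. It is equivalent to Hoeffding's formula [6, Theorem 2] for the variance of $\sum_i a_{i,\pi(i)}$, which extends a formula of Wald and Wolfowitz [11]; see also [5, Proposition 3.1]. That the covariance is a multiple of a projector is an instance of the Schur orthogonality relations.

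We assume none of these results. We compute the covariance with the textbook device for sampling without replacement: if exchangeable variables have a constant sum, then their variance determines their covariance. Collins and Nagatsu [1, proof of Proposition 3.3] use the same device for higher moments. The idea of writing a permutation matrix as a constant matrix plus a matrix with zero row and column sums was applied to QAP by Hadley, Rendl and Wolkowicz [4].

### 1.3 Goals

We consider two questions.

1. Can all four parts of the barycenter theorem be read from a single identity?
2. Can this be done without importing a rank or dimension formula?

### 1.4 Main Results

Both answers are yes. For $n\ge2$ the barycenter is

$$\hat Y=uu^T+\frac1{n-1}\,Q,$$

where $u$ is the average of the vectors $y_X$, and $Q$ is an orthogonal projector with $Qu=0$.

The theorem and its two corollaries below belong to [12], where $n\ge4$ is a standing assumption, and this identity is a rewriting of their formula for $\hat Y$. Our contribution is the shorter proof. The identity is derived directly in the form above, and the relation $Qu=0$ then replaces the separate arguments for the rank, the eigenvalues and the range.

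### 1.5 Outline

Section 2.1 contains the theorem and its complete proof. Section 2.2 deduces the minimal face and a strictly feasible point. Section 3 compares the proof with the earlier ones.

### 1.6 Preliminaries

Throughout, $n\ge2$. We write $e$ and $E$ for the all-ones vector and matrix, and $\mathcal R$ and $\mathcal N$ for range and null space. The operator $\operatorname{vec}$ stacks columns, and $\operatorname{avg}$ is the average over $X\in\Pi$. We use the rules

$$(A\otimes B)(C\otimes D)=AC\otimes BD,\qquad (A\otimes B)\operatorname{vec}(N)=\operatorname{vec}(BNA^T).$$

A symmetric matrix $Y$ of order $n^2+1$ is partitioned into a corner entry $y_{00}$, border vectors $Y^{i0}\in\mathbb R^n$, and $n\times n$ blocks $Y^{ik}$, for $1\le i,k\le n$.

Let $V$ be any $n\times(n-1)$ matrix whose columns form a basis of $e^\perp$. As in [12], put

$$T:=\begin{bmatrix}I\otimes e^T\\ e^T\otimes I\end{bmatrix},\qquad \hat T:=[\,-e\mid T\,],\qquad \hat V:=\left[\begin{array}{c|c}1&0\\ \hline \frac1n e\otimes e&V\otimes V\end{array}\right].$$

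Thus $T\operatorname{vec}(N)$ lists the column sums and the row sums of $N$. Finally, put

$$H:=I-\frac1nE,\qquad u:=\begin{pmatrix}1\\ \frac1n e\otimes e\end{pmatrix},\qquad Q:=\begin{bmatrix}0&0\\0&H\otimes H\end{bmatrix}.$$

Here $H$ is the orthogonal projector of $\mathbb R^n$ onto $e^\perp$, and $u$ is the first column of $\hat V$.

## 2 GEOMETRY of the BARYCENTER

### 2.1 The Spectral Decomposition

**Theorem 2.1** ([12, Theorem 3.1]) *Let $n\ge 2$ and $\hat Y:=\frac1{n!}\sum_{X\in\Pi}Y_X$. Then:*

1. *The blocks of $\hat Y$ are*
$$\hat y_{00}=1,\qquad \hat Y^{i0}=\frac1ne,\qquad \hat Y^{ii}=\frac1nI,\qquad \hat Y^{ik}=\frac{E-I}{n(n-1)}\quad(i\ne k).$$
*In Kronecker form,*
$$\hat Y=\left[\begin{array}{c|c}1&\frac1ne^T\\ \hline \frac1ne&\frac1{n^2}E\otimes E+\frac1{n^2(n-1)}(nI-E)\otimes(nI-E)\end{array}\right].$$

2. $\operatorname{rank}\hat Y=(n-1)^2+1$.

3. *The eigenvalues of $\hat Y$ are $2$, $\frac1{n-1}$ and $0$, with multiplicities $1$, $(n-1)^2$ and $2n-1$.*

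4. $\mathcal R(\hat Y)=\mathcal R(\hat V)=\mathcal N(\hat T)$ *and* $\mathcal N(\hat Y)=\mathcal R(\hat T^T)$.

**Proof.** *The identity.* Choose $X\in\Pi$ uniformly at random. Its column $X_{:i}$ is equally likely to be any of the $n$ standard unit vectors. So the centered columns $z_i:=X_{:i}-\frac1ne$ have average zero, and their covariances $S^{ik}:=\operatorname{avg}z_iz_k^T$ satisfy

$$S^{ii}=\frac1nI-\frac1{n^2}E=\frac1nH.$$

Since $\sum_kz_k=0$, we have $\sum_kS^{ik}=0$. The $n-1$ terms with $k\ne i$ are equal, because reordering columns maps $\Pi$ onto itself. Each is therefore $-\frac1{n(n-1)}H$. Thus $S^{ik}=\frac1{n-1}H_{ik}H$ for all $i,k$, and these are the blocks of $\frac1{n-1}H\otimes H$. As $\operatorname{avg}y_X=u$, we obtain

$$\hat Y=uu^T+\operatorname{avg}\,(y_X-u)(y_X-u)^T=uu^T+\frac1{n-1}Q. \tag{2.1}$$

This is the Kronecker formula in item 1, and $\hat Y^{ik}=\frac1{n^2}E+S^{ik}$ gives the listed blocks.

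*The spectrum.* Like $H$, the matrix $Q$ is symmetric and idempotent. Its rank is therefore its trace, $(n-1)^2$. Also $u^Tu=2$, and $Qu=0$ because $He=0$. Hence (2.1) shows that $\hat Y$ acts as $2$ on $\mathbb Ru$, as $\frac1{n-1}$ on $\mathcal R(Q)$, and as $0$ on the orthogonal complement of their sum. Items 2 and 3 follow, and

$$\mathcal R(\hat Y)=\mathbb Ru\oplus\mathcal R(Q). \tag{2.2}$$

*The subspaces.* The ranges of $H\otimes H$ and $V\otimes V$ are both spanned by the vectors $a\otimes b$ with $a,b\in e^\perp$. So the space (2.2) is $\mathcal R(\hat V)$.

Next, write any $y\in\mathbb R^{n^2+1}$ uniquely as $y=tu+\binom{0}{\operatorname{vec}(N)}$. Since $\hat Tu=0$ and $(H\otimes H)\operatorname{vec}(N)=\operatorname{vec}(HNH)$,

$$\hat Ty=0\iff Ne=N^Te=0\iff HNH=N\iff y\in\mathbb Ru\oplus\mathcal R(Q).$$

So the space (2.2) is also $\mathcal N(\hat T)$. Taking orthogonal complements gives $\mathcal N(\hat Y)=\mathcal R(\hat T^T)$, which finishes item 4. □

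### 2.2 The Minimal Face and a Strictly Feasible Point

We record the two consequences that are needed to solve the relaxations. Let $r:=(n-1)^2+1$, and let $\mathcal P_m$ be the cone of positive semidefinite matrices of order $m$. A *face* of $\mathcal P_m$ is a convex subcone that contains $Y_1,Y_2\in\mathcal P_m$ whenever it contains $Y_1+Y_2$. Put

$$D:=\hat T^T\hat T,\qquad \mathcal K:=\{Y\succeq0:\operatorname{trace}DY=0\}.$$

The relaxation [12, (2.14)] includes the constraint $\operatorname{trace}DY=0$, and every $Y_X$ is feasible for it. The next result therefore applies to its feasible set.

**Corollary 2.1** (cf. [12, Corollary 3.1]) *Let $F\subseteq\mathcal K$ contain $Y_X$ for all $X\in\Pi$. The smallest face of $\mathcal P_{n^2+1}$ containing $F$ is $\mathcal K=\hat V\mathcal P_r\hat V^T$. Its dimension is $r(r+1)/2$.*

**Proof.** For $Y\succeq0$ we have $\operatorname{trace}DY=\|\hat TY^{1/2}\|_F^2\ge0$. Hence $\mathcal K$ is a face, and it consists of the $Y\succeq0$ with $\mathcal R(Y)\subseteq\mathcal N(\hat T)$. By items 2 and 4, the $r$ columns of $\hat V$ are a basis of $\mathcal N(\hat T)$. This gives the formula for $\mathcal K$ and its dimension.

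Any face containing $F$ contains $\hat Y$. If $Y\in\mathcal K$, then $\mathcal R(Y)\subseteq\mathcal R(\hat Y)$, so $\hat Y-\varepsilon Y\succeq0$ for some $\varepsilon>0$. That face therefore contains $Y$ as well. □

**Corollary 2.2** (cf. [12, Lemma 5.1]) *Let $G:=(V^TV)^{-1}$ and*

$$\hat R:=\begin{bmatrix}1&0\\0&\frac1{n-1}G\otimes G\end{bmatrix}.$$

*Then $\hat R\succ0$ and $\hat V\hat R\hat V^T=\hat Y$. In particular, $\hat V\hat R\hat V^T$ satisfies every linear equation and inequality that holds for all the $Y_X$.*

**Proof.** We have $G\succ0$ and $H=VGV^T$. Substitute the latter into (2.1). Linear constraints are preserved under averaging. □

For the choice $V=[\,I\mid -e\,]^T$ made in [12], we get $G=I_{n-1}-\frac1nE_{n-1}$, and $\hat R$ is the Slater point given there.

## 3 A COMPARISON with EARLIER PROOFS

The proof in [12] is the only earlier proof of all four items that we know. The table shows what replaces each of its steps.

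| Conclusion | Proof in [12] | Proof above |
|---|---|---|
| Entries and Kronecker formula | Permutation counts for the border and three classes of entries, from which the formula must be recognized | One diagonal block and a zero sum, which produce the formula |
| Rank | Block congruence, Schur complement, and the spectrum of a Kronecker product | The trace of a projector |
| Eigenvalues | Transfer from the Schur complement | $Qu=0$ and $u^Tu=2$ |
| Range and null space | The quoted formula $\operatorname{rank}T=2n-1$, a correspondence of null spaces, and two matrix identities left to the reader | Equation (2.2) and one chain of equivalences |

The Schur complement in [12] is our covariance matrix $(S^{ik})$. A congruence preserves inertia but need not preserve eigenvalues, so the transfer in the third row needs a further argument. The relation $Qu=0$ supplies it. The next example shows what can happen without this orthogonality.

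**Example 3.1** *Lift the set $\{0,1\}\subset\mathbb R$. The barycenter is*

$$\begin{bmatrix}1&\frac12\\[2pt] \frac12&\frac12\end{bmatrix}=\begin{pmatrix}1\\ \frac12\end{pmatrix}\begin{pmatrix}1&\frac12\end{pmatrix}+\begin{bmatrix}0&0\\0&\frac14\end{bmatrix}.$$

*The Schur complement is $\frac14$, but the eigenvalues are $(3\pm\sqrt5)/4$.*

One could also assemble a proof from the affine hull approach of [10]. The range of $\hat Y$ is the span of the vectors $y_X$, so items 2 and 4 follow quickly once the affine hull of $\Pi$ and its dimension are known. That input is equivalent to these two items, however, and needs its own proof. Item 1 would still require a moment calculation such as the one in [6], and item 3 a spectral argument. In Section 2.1 the moment calculation does all three jobs, and the affine hull comes out as a consequence. By items 2 and 4, it is $\{X:Xe=X^Te=e\}$ and has dimension $(n-1)^2$.

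## A Notation

| Symbol | Meaning |
|---|---|
| $\Pi$ | the $n\times n$ permutation matrices |
| $y_X$, $Y_X$ | the lifted vector and lifted matrix of $X$ |
| $u$, $\hat Y$ | their averages over $\Pi$ |
| $H$ | the orthogonal projector onto $e^\perp$ |
| $Q$ | $H\otimes H$ bordered by a zero row and column |
| $S^{ik}$ | the covariance of columns $i$ and $k$ of $X$ |
| $\hat T$ | the matrix of the homogenized assignment constraints |
| $\hat V$ | a basis matrix for $\mathcal N(\hat T)$ |
| $\mathcal P_m$ | the positive semidefinite cone of order $m$ |
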